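# A NEARLY OPTIMAL BARRIER METHOD FOR SMOOTH CONVEX MINIMAX PROBLEMS ON EVERY COMPACT METRIC INDEX SET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the number of evaluations of $\phi(x,t)$ and $\nabla_x\phi(x,t)$ that a randomized algorithm needs to minimize $\max_{t\in T}\phi(x,t)$ to accuracy $\varepsilon$. The components are convex with $L$-Lipschitz gradients, the domain has diameter at most $D$, and the dimension is unrestricted. Let $Q=LD^2/\varepsilon$. If $\phi$ is 1-Lipschitz in $t$ on a compact metric space with packing numbers $N(\cdot)$, the answer is

$$\sqrt{N(\varepsilon)Q}\;+\sup_{1\le r\le Q^{1/3}} r\,N(r\varepsilon),$$

up to logarithms, an arbitrarily small power of $Q$, and a constant rescaling of $\varepsilon$. For Hölder dependence of any order $\tau$ on $t\in[0,1]^d$, with all constants fixed, the exponent of $1/\varepsilon$ is $\max\{d/\tau,(1+d/\tau)/2\}$. The upper bounds come from a barrier function method. Only evaluations are counted.

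## KEY WORDS

Semi-infinite minimax problems, barrier functions, oracle complexity, discretization, randomized algorithms.

## 1. INTRODUCTION

Polak, Higgins and Mayne [Pol.1] designed their barrier method for minimax problems whose component functions are expensive to evaluate. Their analysis treats maxima and integrals over the index set as exactly computable. In an implementation, each of these costs a sweep through a grid. This paper asks how many pointwise evaluations are really necessary, and how that number depends on the index set. We treat the convex case.

The problem is

$$\min_{x\in X}\psi(x),\qquad \psi(x)\triangleq\max_{t\in T}\phi(x,t). \tag{1.1}$$

**Assumption 1:** The set $X\subset\mathbb R^n$ is known, compact and convex, with diameter at most $D$. Each $\phi(\cdot,t)$ is convex on $\mathbb R^n$ with an $L$-Lipschitz gradient. The oscillation of $\phi$ on $X\times T$ is at most $B$, where $B\ge LD^2$. The constants are known. ■

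An *evaluation* returns $\phi(x,t)$ and $\nabla_x\phi(x,t)$ for one pair $(x,t)$. The *complexity* of a class of problems is the least number of evaluations with which a randomized algorithm finds an $\varepsilon$-minimizer with probability at least $2/3$, for every member of the class and every $n$. Put $Q\triangleq LD^2/\varepsilon$.

Suppose that $(T,\rho)$ is a known compact metric space, and that

$$|\phi(x,t)-\phi(x,u)|\le\rho(t,u)\qquad(x\in X;\ t,u\in T). \tag{1.2}$$

Let $N(\delta)$ be the largest number of points of $T$ at mutual distances greater than $\delta$. Theorem 4.2 shows that, for every such space, the complexity is

$$\mathcal C(\varepsilon)\triangleq\sqrt{N(\varepsilon)Q}+\sup_{1\le r\le Q^{1/3}}rN(r\varepsilon). \tag{1.3}$$

This holds up to logarithms, a factor $Q^\beta$ with $\beta>0$ arbitrary, and a constant rescaling of $\varepsilon$. Theorem 4.3 treats Hölder classes on cubes. Table 1 lists some consequences.

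| Dependence on the index | Grid size $N$ | Complexity |
|---|---|---|
| $m$ ordinary functions and $l$ families that are $M$-Lipschitz on $[0,1]$, as in [Pol.1] | $m+l(1+M/\varepsilon)$ | $N+\sqrt{NQ}+(m+l)Q^{1/3}$ |
| $M$-Lipschitz derivative on $[0,1]$ | $(1+M/\varepsilon)^{1/2}$ | $\sqrt{NQ}+NQ^{1/6}$ |
| Hölder of any order $\tau$ on $[0,1]^d$, with constant $M\le LD^2$ | $(1+M/\varepsilon)^{d/\tau}$ | $N+\sqrt{NQ}$ |

*Table 1. Complexity under Assumption 1, up to logarithms and $Q^\beta$.*

To see where (1.3) comes from, consider a method that returns an average of trial points. A component may exceed the target level by $r\varepsilon$, provided that it does so at only about one trial point in $r$. Such an excess is visible on a grid of mesh $r\varepsilon$, so that grid needs about $r$ inspections. The term $\sqrt{NQ}$ is the cost of minimizing an average of $N$ smooth functions. There are two difficulties: making these costs add, and stopping at $r=Q^{1/3}$ without sweeping the finest grid $Q^{1/3}$ times. We overcome both by sampling a barrier term *more* often when its slack is *large*.

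Discretization errors were studied in [Sti.1], and Royset and Pee [Roy.1] balanced them against optimization errors for particular algorithms. The best earlier bounds that we know for (1.1) come from applying a finite minimax method to a grid of $N$ points. Nesterov's method [Nes.1, Section 2.3] uses $O(N\sqrt Q)$ evaluations. Carmon, Jambulapati, Jin and Sidford [Car.2] use $NQ^{1/3}+(GD/\varepsilon)^2$, up to logarithms, when the gradients are bounded by $G$. For $N$ unrelated functions, [Car.1] gives the lower bound $NQ^{1/3}+\sqrt{NQ}$. None of these finite minimax bounds uses relations between components. For a Lipschitz family on an interval, with fixed constants, they give $\varepsilon^{-3/2}$, whereas (1.3) has order $\varepsilon^{-1}$.

Several of our tools are borrowed. Barriers built from cuts are standard in analytic center methods [Gof.1]. Our improvement of a cut is the dual coordinate step of [Sha.1], our averaging is related to accelerated level methods [Lan.1], and the doubling of sampling weights is Clarkson's [Cla.1]. The hard instances adapt constructions from [Guz.1, Woo.1, Car.1] so that the components are uniformly close to one another.

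Section 2 states the algorithm and Section 3 bounds its cost. Section 4 supplies the lower bounds and the complexity theorems. Section 5 records the limitations.

## 2. THE ALGORITHM

The algorithm minimizes $\psi_S\triangleq\max_{t\in S}\phi(\cdot,t)$ for a finite set $S\subset T$. It uses regularity in $t$ only through interpolation.

**Assumption 2:** There are $\lambda\ge1$ and a nonincreasing function $\bar N$, with $1\le\bar N\le|S|$, such that the following holds. For each $\delta>0$ we know at most $\bar N(\delta)$ *nodes* $u\in S$ and coefficients $c_{tu}$ satisfying

$$\sum_uc_{tu}=1,\qquad\sum_u|c_{tu}|\le\lambda,\qquad\Big|\phi(x,t)-\sum_uc_{tu}\phi(x,u)\Big|\le\delta \tag{2.1}$$

for all $t\in S$ and $x\in X$. ■

There are two versions of the algorithm. Version G uses *guards*, and Version P uses a *penalty*.

**Parameters.** Rescale so that $L=D=1$, and assume $\varepsilon=1/Q\le1$. Fix an integer $p\ge1$. In Sections 2 and 3, constants in $O(\cdot)$ depend only on $p$ and $\lambda$. Let $k$ be the least integer such that

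$$k\ge\max\{3,\ Q^{1/p},\ (C\Lambda)^C\},\qquad\text{where }\Lambda\triangleq\log(k|S|BQ).$$

The constant $C=C(p,\lambda)$ is chosen so that $k$ exceeds each of the finitely many fixed polynomials in $\Lambda$ that occur below. Note that $k$ is at most $Q^{1/p}$ plus a polynomial in $\log(3|S|BQ)$.

Let $\delta$ be the largest even power of $k$ not exceeding $\varepsilon k^{-6}$. Put $\delta_j=k^j\delta$ and $N_j=\bar N(\delta_j)$. Let $K$ be the least of $1,k,k^2,\dots$ with $N_0K^2\delta\ge1$.

The number of iterations is $R=k^H$. In Version P, $R=\delta^{-1/2}$. In Version G, $R$ is the least power of $k$ with $R\ge K$ and $R^3\delta\ge k^3$. Finally, set

$$A\triangleq R\delta=\delta_H,\qquad W\triangleq k\Big(N_0K+\max_{0\le j\le H}k^jN_j\Big), \tag{2.2}$$

and add $k|S|$ to $W$ in Version G. In both versions, $K\le R$, $1\le H=O(1)$ and $1/W\le K\delta$.

Fix a level $\alpha$ such that the functions $f_t\triangleq\phi(\cdot,t)-\alpha$ satisfy $|f_t|\le2B$ on $X$. Fix also a reference point $w\in X$.

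**The barrier function.** A *term* consists of the following objects:

- a convex function $h$ with a $\theta$-Lipschitz gradient, where $\theta\le1$, such that $f_t-\frac12\le h\le f_t$ on $X$ for some $t\in S$;
- a *tolerance* $\kappa\ge\max\{\delta,\theta/W\}$;
- a *model* $m$, which is a maximum of affine minorants of $h$, and is initially the tangent of $h$ at $w$.

The algorithm maintains the function

$$U(x)=\tfrac12\|x-w\|^2+\frac1W\sum_{\text{terms}}\log\frac{\kappa+3B}{\kappa-m(x)}, \tag{2.3}$$

with value $+\infty$ wherever some $m\ge\kappa$. Version P adds further nonnegative convex summands, described below. Since $m\ge-3B$ on $X$, adding a term or enlarging a model increases $U$ pointwise on $X$. Terms are never removed.

The *center* is the minimizer $x$ of $U+\Pi$ on $X$. Here $\Pi\ge0$ is a temporary convex penalty, which is zero in Version G. The *error* and *slack* of a term at the center are

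$$e\triangleq h(x)-m(x)\ge0,\qquad s\triangleq2\kappa-m(x)\in(\kappa,\,2\kappa+3B]. \tag{2.4}$$

Thus $h(x)=2\kappa-s+e$. The following lemma is proved in the Appendix.

**Lemma 2.1:** From the value and gradient of $h$ at the center, one can enlarge $m$ so that $\min_X(U+\Pi)$ increases by at least $e/(Ws)$. ■

We call this operation *refining* the term.

To construct terms, write $\hat x=(1,x)$ and $F_t(a,y)=af_t(y/a)$ for $a>0$. We call $a$ the *mass* of $(a,y)$, and $y/a$ its *barycenter*. The function $F_t$ is convex and positively homogeneous. For $P$ with mass $a$ and barycenter in $X$, and for $q>0$, define

$$h_{t,P,q}(x)\triangleq\big[F_t(P+q\hat x)-F_t(P)\big]/q. \tag{2.5}$$

This function is convex, and its gradient has Lipschitz constant $q/(a+q)$. It is at most $f_t$, by subadditivity. It is at least the tangent of $f_t$ at the barycenter of $P$, and hence at least $f_t-\frac12$ on $X$. Once $F_t(P)$ is known, its value and gradient cost one evaluation.

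**Windows.** Iteration $i$ produces a point $x_i\in X$ and a weight $\pi_i\in(0,1]$. For $0\le j\le H$, divide $\{1,\dots,R\}$ into $k^j$ consecutive *windows of level $j$*, of equal length. The windows form a $k$-ary tree whose leaves are the iterations. Put

$$P_I\triangleq|I|\hat w+\sum_{i\in I}\pi_i\hat x_i.$$

The algorithm is given a number $\eta\ge\max_{t\in S}f_t(w)$. When a window $I$ of level $j\ge1$ ends, we evaluate at the nodes for accuracy $\delta_j$. We *flag* $I$ for $t\in S$ if

$$\sum_uc_{tu}F_u(P_I)>|I|(\eta+4\delta_j)\quad(j<H),\qquad\sum_uc_{tu}f_u(x_i)>3A\quad(j=H,\ I=\{i\}). \tag{2.6}$$

**Monitors.** When a window $I$ of level $j\ge1$ begins, each $t\in S$ receives an independent Poisson number of *monitors*. The mean is $\omega_I(t)=2^{n_t}/|S|$, where $n_t$ is the number of earlier siblings of $I$ that were flagged for $t$.

Divide $I$ into $q_j\triangleq\max\{1,K/k^j\}$ consecutive *stages* of equal length. At the start of a stage $J$, each monitor of $t$ creates a term with tolerance $\delta_j$. If $j=H$, its function is $f_t$. If $j<H$, its function is $h_{t,P,|J|}$, where

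$$P=|I|\hat w+\sum_{i\in I,\ i<\min J}\pi_i\hat x_i.$$

In both cases $\theta\le k^j/K$, so $\theta/W\le\delta_j$ as required.

Let $s$ be the slack of the monitor's current term, and $\pi$ the weight that the center would receive if accepted. Let $s_l$ be the slack of its then current term when $x_l$ was accepted. During iteration $i$, the current term has the *rate*

$$\nu=k^2q_j\chi,\qquad\chi=\frac{\pi s}{\pi s+\sum_{l\in I,\ l<i}\pi_ls_l}. \tag{2.7}$$

Terms of completed stages have rate zero.

**Guards (Version G).** Put $R'=R/k^3$ and $\xi=k^{-1/H}$. Each $t\in S$ has one *guard*. This is a term with function $g_t\triangleq h_{t,R'\hat w,1}$, tolerance $A$, and rate

$$\nu=\min\{1,k^2\chi\},\qquad\chi=\frac{(\pi s)^H}{(\pi s)^H+\sum_l(\pi_ls_l)^H}. \tag{2.8}$$

The sum runs over the completed iterations after the guard's last *catch*, or over all completed iterations if there has been none.

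Catches are defined as follows. After $x_i$ is accepted, the guard is *checked* with probability equal to its rate $\nu_i$. A check computes the tangent of $g_t$ at $x_i$. Iteration $i$ is *accurate* for the guard if $e_i\le\xi s_i$. An inaccurate iteration is *caught* if it is checked, and *missed* otherwise.

**The penalty (Version P).** Let $\bar x$ minimize $U$ at the start of an iteration, and let $\bar f_t$ be the tangent of $f_t$ at $\bar x$. Using the nodes for accuracy $A$, form

$$\tilde f_t=\sum_uc_{tu}\bar f_u,\qquad\Pi=\frac1{4\lambda}\max\Big\{0,\max_{t\in S}\tilde f_t\Big\}. \tag{2.9}$$

At the end of the iteration, choose $S'\subset S$ with $|S'|\le N_H+1$, such that restricting the maximum in (2.9) to $S'$ leaves $\min_X(U+\Pi)$ unchanged. Such a set exists by the optimality conditions and Carathéodory's theorem, applied to the vectors $(c_{tu})_u$ and $0$. To *settle* the penalty, evaluate $\bar f_t$ for $t\in S'$, add $\frac1{4\lambda}\max\{0,\max_{t\in S'}\bar f_t\}$ to $U$, and discard $\Pi$.

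**Algorithm 1** (Improves $w$).

*Data:* $\alpha$, $w\in X$, and $\eta\ge\varepsilon/2$ with $\max_{t\in S}f_t(w)\le\eta$.

*Step 0:* Set $U=\frac12\|\cdot-w\|^2$, $x_0=w$, $\gamma_0=0$ and $i=1$.

*Step 1:* Set $V=\min_XU$. In Version P, form $\Pi$.

*Step 2:* Draw the monitors and create the terms of the windows and stages that begin at $i$. In Version G, create the guards if $i=1$. If $i>1$, add to their models the tangents computed by the checks of iteration $i-1$.

*Step 3:* Compute the center and the numbers

$$\Gamma=\min_X(U+\Pi)-V,\qquad\gamma=(1-1/k)\gamma_{i-1}+\Gamma,\qquad\pi=\frac1{1+R\min\{k,\gamma\}}.$$

Compute the rate $\nu^v$ of each term $v$, and the sum $\bar\nu$ of these rates. With probability $\nu^v/(1+\bar\nu)$, refine $v$ and repeat Step 3. With probability $1/(1+\bar\nu)$, accept the center as $x_i$, and give all current quantities the subscript $i$.

*Step 4:* Settle the penalty (Version P) or perform the checks (Version G). Compute the flags of the windows that end at $i$.

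*Step 5:* If $i<R$, increase $i$ by one and return to Step 1. Otherwise output the barycenter $w^+$ of $2R\hat w+\sum_{i=1}^R\pi_i\hat x_i$. ■

If $U$ becomes identically infinite on $X$, the algorithm reports failure. Computing centers and rates requires no evaluations of $\phi$. We assume that these computations are exact.

## 3. PROOF OF THE UPPER BOUND

In Lemmas 3.1–3.5 we assume that $\alpha\ge\min_X\psi_S$. Thus some $x^*\in X$ satisfies $f_t(x^*)\le0$ for all $t\in S$. Put $\bar\Gamma=\sum_i\Gamma_i$, and let $\mathcal M$ be the number of terms created by monitors.

**Lemma 3.1:** The expected number of refinements is $\mathbb E\sum_{i,v}\nu_i^v$. Moreover,

$$\mathbb E\sum_{i,v}\nu_i^v\,e_i^v/s_i^v\le W\,\mathbb E\bar\Gamma. \tag{3.1}$$

**Proof:** Let $y^v\ge0$ be determined by the state before a draw in Step 3. Consider the sum of $y^v$ over all refinements, and the sum of $\sum_v\nu^vy^v$ over all acceptances. At each draw, both have conditional expected increment $\sum_v\nu^vy^v/(1+\bar\nu)$. Their expectations are therefore equal. Take $y^v=1$ for the first assertion. For the second, take $y^v=e^v/s^v$ and apply Lemma 2.1. ■

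**Lemma 3.2:** We have $\bar\Gamma=O(\Lambda)(1+\mathcal M/W)$. In Version P,

$$f_t(x_i)\le A+4\lambda\Gamma_i\qquad(t\in S). \tag{3.2}$$

In Version G,

$$\|x_i-x_l\|^2\le2(\Gamma_{l+1}+\dots+\Gamma_i)\qquad(0\le l<i). \tag{3.3}$$

**Proof:** Every model is nonpositive at $x^*$, and settled penalties vanish there. There are at most $W$ guards. Hence $U(x^*)=O(\Lambda)(1+\mathcal M/W)$ throughout.

In Version G, the $\Gamma_i$ are the successive increments of $\min_XU$, so $\bar\Gamma\le U(x^*)$. Since $U$ is 1-strongly convex and increases pointwise, (3.3) follows.

In Version P, (2.1) and smoothness give

$$|\tilde f_t(x)-f_t(x)|\le A+\tfrac\lambda2\|x-\bar x\|^2\qquad(x\in X). \tag{3.4}$$

Throughout iteration $i$ we have $U(x)\ge V+\frac12\|x-\bar x\|^2$ on $X$. Thus $\Pi(x_i)+\frac12\|x_i-\bar x\|^2\le\Gamma_i$, and (3.4) yields (3.2).

Let $\Pi'$ be the penalty restricted to $S'$. Just before settlement,

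$$U(x)+\Pi'(x)-V\ge\max\{\Gamma_i,\ \tfrac12\|x-\bar x\|^2\}.$$

By (3.4), $\bar f_t\ge\tilde f_t-A-\lambda\|\cdot-\bar x\|^2$. The summand added to $U$ is therefore at least $\Pi'-A/4-\frac14\|\cdot-\bar x\|^2$. It follows that the new minimum of $U$ is at least $V+\Gamma_i/2-A/4$. Summing over $i$ and using $RA=1$, we get $\bar\Gamma\le2U(x^*)+\frac12$. ■

**Lemma 3.3:** We have $\mathbb E\mathcal M=O(\Lambda W)$ and $\mathbb E\bar\Gamma=O(\Lambda^2)$. There is an integer $b=O(\Lambda)$, with $b\ge2$, such that the following holds with probability at least $0.9$: no window has more than $b$ children flagged for the same $t$.

**Proof:** Consider a monitor of $t$ in a window $I$ of level $j$ that is flagged for $t$. We claim that

$$\sum_{i\in I}\pi_ie_i>\sum_{i\in I}\pi_is_i. \tag{3.5}$$

If $j=H$, then $f_t(x_i)>2A$, which says that $e_i>s_i$. Suppose that $j<H$. For a stage $J$ with function $h=h_{t,P,|J|}$, apply convexity with weights $\pi_i/|J|$ on the points $P+|J|\hat x_i$ and the remaining weight on $P$. This gives

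$$F_t\Big(P+\sum_{i\in J}\pi_i\hat x_i\Big)-F_t(P)\le\sum_{i\in J}\pi_ih(x_i).$$

Summing over the stages, we obtain

$$F_t(P_I)\le|I|\eta+\sum_{i\in I}\pi_i(2\delta_j-s_i+e_i).$$

On the other hand, $P_I$ has mass at most $2|I|$, so (2.1) and (2.6) give $F_t(P_I)>|I|(\eta+2\delta_j)$. This proves (3.5).

By (2.7) and (3.5), the monitor contributes at least $k^2q_j$ to the sum in (3.1). Let $E_I$ be the set of indices for which $I$ is flagged. Let $\#_I(E)$ be the number of monitors in $I$ whose index lies in $E$. Define

$$Y=\sum_Iq_j\,\#_I(E_I),\qquad\Omega=\sum_Iq_j\,\omega_I(E_I),$$

where $j\ge1$ denotes the level of $I$. Lemmas 3.1 and 3.2 give

$$k^2\,\mathbb EY=O(\Lambda)(W+\mathbb E\mathcal M). \tag{3.6}$$

Each $E_I$ is cut out of the vectors $(c_{tu})_u$ by a half-space in dimension at most $N_j$. By Sauer's lemma [Sau.1], half-spaces cut out at most $(|S|+1)^{N_j+1}$ such sets. For a fixed set $E$, conditionally on the past, $\#_I(E)$ is Poisson with mean $\omega_I(E)$. Hence

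$$\mathbb E\exp\big(\tfrac12\omega_I(E)-\#_I(E)\big)\le1.$$

Sum this over the possible sets and apply Jensen's inequality. The result is

$$\mathbb E\,\omega_I(E_I)\le2\,\mathbb E\,\#_I(E_I)+O(\Lambda N_j).$$

Since $k^jq_jN_j\le W/k$, it follows that $\mathbb E\Omega\le2\,\mathbb EY+O(\Lambda W/k)$.

The doubling rule shows that $\omega_I(S)$ equals $1$ plus the sum of $\omega_{I'}(E_{I'})$ over the earlier siblings $I'$ of $I$. Therefore, by (3.6),

$$\mathbb E\mathcal M\le\sum_Iq_j+k\,\mathbb E\Omega\le O(\Lambda W)+O(\Lambda/k)\,\mathbb E\mathcal M.$$

The expectation is finite, because $\omega_I(S)\le2^k$. Thus $\mathbb E\mathcal M$ and $\mathbb E\Omega$ are $O(\Lambda W)$, and Lemma 3.2 gives $\mathbb E\bar\Gamma=O(\Lambda^2)$.

Finally, if $n'$ siblings are flagged for one index, then $\Omega\ge2^{n'-1}/|S|$. Since $\log W=O(\Lambda)$, Markov's inequality gives the last assertion. ■

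For a given guard, write $\sigma_i=\pi_is_i$. Let $\Sigma$ be the sum of $\sigma_i^H$ over the iterations that are not caught.

**Lemma 3.4:** The expected number of evaluations in Algorithm 1 is at most $k^4W$. In Version G, with probability at least $0.9$, every guard satisfies

$$\sum_{i\text{ missed}}\sigma_i^H\le\Sigma/k. \tag{3.7}$$

**Proof:** For positive numbers $y_i$,

$$\sum_i\frac{y_i}{y_1+\dots+y_i}\le1+\log\frac{\sum_iy_i}{y_1}.$$

By (2.4) and the bound $\pi_i\ge1/(1+Rk)$, it follows that $\sum_i\chi_i=O(\Lambda)$ over the life of a monitor. The same holds for a guard over any maximal run of iterations without a catch.

The expected sum of the monitors' rates is thus $O(k^2\Lambda)\,\mathbb E\mathcal M$. An inaccurate iteration is caught with probability $\nu_i$ and has $e_i/s_i>\xi\ge1/k$. By (3.1), the expected total number of catches is at most $kW\,\mathbb E\bar\Gamma$. Consequently the expected sum of the guards' rates is $O(k^3\Lambda^3W)$. These estimates bound the numbers of refinements and checks. Creating terms, computing flags, and forming and settling penalties cost $O(\mathcal M+W)$ evaluations. This proves the first assertion.

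Now fix a guard and a starting iteration. Consider the exponential of the sum of $\nu_i$ over the inaccurate iterations from then on, and replace it by zero from the first catch onward. This process is a nonnegative supermartingale, because $(1-\nu)e^\nu\le1$. It exceeds $e^k$ with probability at most $e^{-k}$.

Since $|S|Re^{-k}\le0.1$, with probability at least $0.9$ every run without a catch satisfies $\sum_{\text{missed}}\nu_i\le k$. A missed iteration has $\nu_i<1$, and hence $\nu_i=k^2\chi_i$. By (2.8), the missed iterations carry at most a fraction $1/k$ of the sum of $\sigma_i^H$ over each maximal run. Adding the runs gives (3.7). ■

The next lemma is the core of the proof. In Version G, a component may be very large at a few trial points. We show that it is then negative enough at other trial points to compensate.

**Lemma 3.5:** With probability at least $0.7$, $\max_{t\in S}f_t(w^+)\le(1-k^{-3})\eta$.

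**Proof:** With probability at least $0.7$, the events of Lemmas 3.3 and 3.4 occur and $\bar\Gamma\le k/2$. Assume this. Then $1/\pi_i=1+R\gamma_i$ and $\sum_i\gamma_i\le k\bar\Gamma$. The Cauchy–Schwarz inequality gives

$$\sum_i\pi_i\ge R/k^2. \tag{3.8}$$

Fix $t\in S$, and let $\ell$ be the tangent of $f_t$ at $w^+$. Define

$$\Delta=\eta-\ell(w)\ge0,\qquad a_i=\pi_i\ell(x_i)-\Delta.$$

Then

$$\Big(2R+\sum_i\pi_i\Big)f_t(w^+)=2R\eta-R\Delta+\sum_ia_i.$$

It suffices to prove that

$$\sum_ia_i\le2k^3A+R\Delta. \tag{3.9}$$

Indeed, (3.8) and (3.9) give $f_t(w^+)\le(\eta+k^3\delta)/(1+\frac12k^{-2})$. This is at most $(1-k^{-3})\eta$, since $\delta\le2\eta k^{-6}$.

*(a) Decomposition of the sum.* From now on, "flagged" means flagged for $t$. An unflagged leaf satisfies $f_t(x_i)\le4A$. Since $|I|\delta_j=A$ and $\ell\le f_t$, every unflagged window of level $j\ge1$ satisfies

$$\sum_{i\in I}a_i\le F_t(P_I)-|I|\eta\le6A.$$

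Let $\mathcal N$ be any set of leaves, and put $n'=\max\{1,|\mathcal N|\}$. Call a window *open* if it is the root, if it meets $\mathcal N$, or if it is flagged and its parent is open. The number of open windows is at most

$$(1+H|\mathcal N|)(1+b+\dots+b^H)\le b_*n',\qquad b_*\triangleq4(H+1)b^H.$$

The number $b_*$ is bounded by a fixed polynomial in $\Lambda$. The open leaves and the non-open children of open windows partition $\{1,\dots,R\}$. The latter windows are unflagged, so

$$\sum_ia_i\le6kb_*n'A+\sum_{i\text{ open}}a_i. \tag{3.10}$$

In Version P, (3.2) and $\pi_i\Gamma_i\le1/R=A$ give $a_i\le(1+4\lambda)A$. Taking $\mathcal N=\emptyset$ proves (3.9). The rest of the proof concerns Version G.

*(b) Bounds for single leaves.* Below, $e_i$, $s_i$ and $\sigma_i$ refer to the guard of $t$. From (2.5) and $\ell\le f_t$ we get $\ell\le g_t+R'\Delta$. Hence

$$a_i\le\pi_ig_t(x_i)+R'\Delta. \tag{3.11}$$

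If iteration $i$ is accurate, then (2.4) gives

$$\pi_ig_t(x_i)\le2A-\sigma_i/2. \tag{3.12}$$

Define $z_i=\xi\sigma_i$ if $i$ is accurate, $z_i=\sigma_i$ if $i$ is missed, and $z_i=0$ if $i$ is caught or $i=0$. By (3.7),

$$\sum_iz_i^H\le2\Sigma/k. \tag{3.13}$$

Let $i$ be a flagged leaf. Let $i'$ be the last unflagged leaf before $i$, or $0$ if there is none. Since $b<k$, a run of flagged leaves meets at most two groups of siblings. Thus $i-i'\le2b\le k/2$. The recursion for $\gamma_i$ and (3.3) now give

$$\pi_i\le2\pi_{i'},\qquad\pi_i\|x_i-x_{i'}\|^2\le4/R, \tag{3.14}$$

where $\pi_0\triangleq1$.

At iteration $i$, the guard's model contains an affine piece $m'$ such that

$$\pi_{i'}(g_t-m')(x_{i'})\le z_{i'}+2A.$$

If $i'$ is zero or caught, take the tangent at $x_{i'}$. Otherwise take a piece that was active at $x_{i'}$ when that point was accepted. The bound is immediate if $i'$ is accurate. If $i'$ is missed, it follows from $g_t(x_{i'})\le f_t(x_{i'})\le4A$, which implies $e_{i'}\le s_{i'}+2A$.

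The function $g_t-m'$ is nonnegative on $\mathbb R^n$ and has a $(1/R')$-Lipschitz gradient. The squared norm of its gradient is therefore at most $2/R'$ times its value. It follows that

$$(g_t-m')(x_i)\le2(g_t-m')(x_{i'})+\|x_i-x_{i'}\|^2/R'.$$

The barrier ensures that $m'(x_i)<A$. Also $RR'A=R^3\delta/k^3\ge1$. Together with (3.14), these facts give

$$\pi_ig_t(x_i)\le13A+4z_{i'}. \tag{3.15}$$

*(c) Choice of $\mathcal N$.* Let $\mathcal N$ consist of accurate iterations. In (3.10), use (3.11) and (3.12) on $\mathcal N$. The other open leaves are flagged, and there we use (3.11) and (3.15). Each $i'$ serves at most $2b$ leaves. By Hölder's inequality and (3.13), the resulting sum of the $z_{i'}$ is at most

$$(b_*n')^{1-1/H}(4b\Sigma/k)^{1/H}\le b_*n'\xi\,(\Sigma/n')^{1/H}.$$

With $A_1\triangleq k^2A+kR'\Delta$, we obtain

$$\sum_ia_i\le n'A_1-\frac12\sum_{i\in\mathcal N}\sigma_i+4b_*n'\xi\,(\Sigma/n')^{1/H}. \tag{3.16}$$

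If $\Sigma=0$, the choice $\mathcal N=\emptyset$ gives $\sum_ia_i\le A_1$. Otherwise, list the $\sigma_i$ of the accurate iterations in decreasing order. By (3.7), their $H$th powers sum to at least $\Sigma/2$. Comparison with the harmonic series shows that, for some $n_1\le R$, the $n_1$th entry $\sigma$ satisfies

$$n_1\sigma^H\ge\frac{\Sigma}{2(1+\log R)}.$$

Our choice of $k$ ensures that $32b_*(1+\log R)\,\xi\le1$.

If $\sigma\ge4A_1$, let $\mathcal N$ consist of the first $n_1$ iterations in the list. Then (3.16) gives

$$\sum_ia_i\le n_1(A_1-\sigma/2+\sigma/4)\le0.$$

If $\sigma<4A_1$, take $\mathcal N=\emptyset$. Since $n_1^{1/H}\le k$, (3.16) gives $\sum_ia_i\le A_1+k\sigma/4\le2kA_1$.

In every case, $\sum_ia_i\le2kA_1=2k^3A+2R\Delta/k$. This proves (3.9). ■

**Theorem 3.6:** Suppose that Assumptions 1 and 2 hold, that $Q\ge1$, and that $\beta>0$. There is a constant $c=c(\beta,\lambda)$ with the following property. Put $Z=cQ^\beta\log^c(3|S|B/\varepsilon)$. Then an $\varepsilon$-minimizer of $\psi_S$ can be found, with probability at least $2/3$, within either of the following numbers of evaluations:

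$$Z\Big[\,|S|+\sqrt{\bar N(\varepsilon/Z)\,Q}+\sup_{1\le r\le Q^{1/3}}r\bar N(r\varepsilon/Z)\Big], \tag{3.17}$$

$$Z\Big[\sqrt{\bar N(\varepsilon/Z)\,Q}+\sup_{1\le r\le Q^{1/2}}r\bar N(r\varepsilon/Z)\Big]. \tag{3.18}$$

**Proof:** One evaluation gives an interval of length $2B$ that contains all values of $\phi$ on $X\times T$. We bisect this interval.

To test a level $\alpha$, start with any $w\in X$ and $\eta=2B$. Run Algorithm 1, stopping it after $10k^4W$ evaluations. Estimate $\max_tf_t(w^+)$ to within $\delta$ by interpolation, using at most $N_0$ evaluations. If the estimate is at most $(1-k^{-3})\eta+\delta$, replace $(w,\eta)$ by $(w^+,(1-\frac12k^{-3})\eta)$. This preserves the inequality $\max_tf_t(w)\le\eta$. Repeat until $\eta\le\varepsilon/2$. If $k$ consecutive runs produce no replacement, declare that $\alpha<\min_X\psi_S$.

When $\alpha\ge\min_X\psi_S$, each run succeeds with probability at least $0.6$, by Lemmas 3.4 and 3.5. The whole bisection, down to an interval of length $\varepsilon/2$, calls for $O(k^3\Lambda^2)$ replacements. A false declaration thus has probability $O(k^3\Lambda^2)2^{-k}\le1/3$. If there is none, we obtain an $\varepsilon$-minimizer. The total cost is at most $k^9W$.

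It remains to bound $W$. We have $\delta\ge\varepsilon k^{-8}$ and $N_0K\le N_0+k\sqrt{N_0/\delta}$. Levels with $k^j\le K$ satisfy $k^jN_j\le N_0K$. All other levels satisfy $k^j\le k^5Q^{1/3}$ in Version G, and $k^j\le k^4Q^{1/2}$ in Version P. Since $\bar N$ is nonincreasing, the cost is at most an absolute power of $k$ times the bracket in (3.17) or (3.18), provided that $Z\ge k^8$. Taking $p$ to be a large multiple of $1/\beta$ completes the proof. ■

## 4. LOWER BOUNDS AND COMPLEXITY RESULTS

We now construct two random families of hard problems. The notation is independent of that of Algorithm 1. By rescaling, take $L=1$ and let $X$ be the unit ball.

Fix integers $N,r\ge1$. Split $x$ into blocks $x^\nu\in\mathbb R^{n_0}$, and let $a^{-2}$ be the number of blocks. Choose independent uniform unit vectors $v_\nu\in\mathbb R^{n_0}$. Put

$$z_\nu=\langle v_\nu,x^\nu\rangle,\qquad\gamma=\frac a{4r},\qquad G_0(x)=4\max\Big\{0,\ \max_\nu\|x^\nu\|-a\Big\}.$$

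**Problem PAR:** Assume $320\varepsilon Nr^2\le1$, and put $h=4\varepsilon$. The blocks are indexed by pairs $(i,j)$ with $i\le N$ and $j\le r$. Define

$$G_i=\max\Big\{G_0,\ \max_{j\le r}(a-z_{ij}-j\gamma)\Big\}.\qquad■$$

**Problem SER:** Assume $320\varepsilon r^3\le1$, and put $h=4r\varepsilon$. The blocks are indexed by $j\le r$. Let $z_0=a$, and let $\iota(1),\dots,\iota(r)$ be independent and uniform in $\{1,\dots,N\}$. Define

$$G_i=\max\Big\{G_0,\ \max_{j:\,\iota(j)=i}(z_{j-1}-z_j-\gamma)\Big\}.\qquad■$$

In both problems, the functions to be evaluated are

$$g_i(x)=\frac h{2a}\min_y\Big\{G_i(y)+\frac{20}\gamma\|y-x\|^2\Big\},\qquad0\le i\le N. \tag{4.1}$$

**Lemma 4.1:** In either problem, the $g_i$ are nonnegative convex functions with 1-Lipschitz gradients. They have a common zero in $X$, and $0\le g_i-g_0\le h$. If $n_0$ is large enough, an algorithm that evaluates $g_1,\dots,g_N$ at most $Nr/16$ times in total finds a point with $\max_ig_i\le\varepsilon$ with probability at most $1/3$.

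**Proof:** The gradient of (4.1) has Lipschitz constant $80hr/a^2\le1$. All the functions vanish at the point with blocks $av_\nu$. Each affine piece is at most $2\max\{a,\max_\nu\|x^\nu\|\}$. Hence $0\le G_i-G_0\le2a$, which gives $0\le g_i-g_0\le h$. Moreover, $G_i=G_0$ wherever some block has norm at least $2a$.

Each $G_i$ is 4-Lipschitz. The minimum in (4.1) is therefore attained within distance $\gamma/10$ of $x$, and is at least $G_i(x)-\gamma/5$. The restriction of $G_i$ to this ball determines $g_i(x)$ and $\nabla g_i(x)$.

We may fix the algorithm's random choices. Run it against a substitute oracle that discloses the vectors $v_\nu$ one at a time. In PAR, evaluating $g_i$ discloses the next vector $v_{ij}$. In SER, once $v_1,\dots,v_j$ are disclosed, evaluating $g_{\iota(j+1)}$ discloses $v_{j+1}$. After any such disclosure, the oracle answers from (4.1), omitting all pieces that involve undisclosed vectors.

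Each query point, and the output, is independent of the vectors undisclosed when it is chosen. For large $n_0$, Chebyshev's inequality and a union bound show that, with probability at least $0.9$, all these points satisfy

$$|z_\nu|\le\|x^\nu\|/(100r)\qquad\text{for all such undisclosed }\nu. \tag{4.2}$$

Assume (4.2). If a block of the query has norm above $3a$, then $G_i=G_0$ on the relevant ball. Otherwise, $|z_\nu|<\gamma/2$ on that ball for every $\nu$ that was undisclosed before the query. In PAR, the omitted pieces then lie below the piece just disclosed. In SER, they are negative. Hence the substitute oracle gives the true answers.

Suppose that at termination some $v_{ir}$ (in PAR), or $v_r$ (in SER), is undisclosed. If a block of the output has norm above $3a$, then $G_0\ge8a$. Otherwise, in PAR the last piece of that $G_i$ is at least $0.72a$. In SER the $r$ pieces sum to at least $0.72a$, so one of them is at least $0.72a/r$. In all cases (4.1) gives $\max_ig_i>\varepsilon$.

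In PAR, disclosing all the vectors takes $Nr$ evaluations. In SER, conditionally on the past, the wait for each disclosure stochastically dominates a uniform variable $u$ on $\{1,\dots,N\}$. Since $\mathbb Ee^{-8u/N}\le1/8$, the probability of $r$ disclosures within $Nr/16$ evaluations is at most $(e^{1/2}/8)^r<0.21$. The probability of success is therefore below $0.31$. ■

To obtain problems of the form (1.1), take functions $\chi_1,\dots,\chi_N:T\to[0,1]$ with disjoint supports, each attaining the value $1$. Set

$$\phi(x,t)=g_0(x)+\sum_{i=1}^N\chi_i(t)\big(g_i(x)-g_0(x)\big). \tag{4.3}$$

Each $\phi(\cdot,t)$ is a convex combination of $g_0$ and one $g_i$, and $\psi=\max_ig_i$. Because of the common zero, $0\le\phi\le LD^2/2$ on $X\times T$. Thus Assumption 1 holds. Since $g_0$ is not random, an evaluation of $\phi$ can be simulated by one evaluation of some $g_i$.

**Theorem 4.2:** There are absolute constants $c_0>0$ and $Q_0$, and for each $\beta>0$ a constant $c(\beta)$, with the following property. Let $(T,\rho)$ be any compact metric space, and let $Q\ge Q_0$. Then the complexity $\mathcal E$ of the class defined by Assumption 1 and (1.2) satisfies

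$$c_0\,\mathcal C(8\varepsilon)\ \le\ \mathcal E\ \le\ c(\beta)\,Q^\beta\,\log^{c(\beta)}\!\big(N(\varepsilon/2)B/\varepsilon\big)\;\mathcal C(\varepsilon/2).$$

**Proof:** For the upper bound, let $S$ be a maximal subset of $T$ with mutual distances greater than $\varepsilon/2$. Then $|S|\le N(\varepsilon/2)$ and $0\le\psi-\psi_S\le\varepsilon/2$. As nodes for accuracy $\delta$, take a maximal subset of $S$ with mutual distances greater than $\delta$, and interpolate by a nearest node. Assumption 2 holds with $\lambda=1$ and $\bar N(\delta)=\min\{|S|,N(\delta)\}$. Apply (3.17) with accuracy $\varepsilon/2$. The result follows because, with $r'=\max\{1,r/Z\}$,

$$r\bar N\big(r\varepsilon/(2Z)\big)\le Z\,r'N(r'\varepsilon/2).$$

For the lower bound, take $N=N(2h)$ points $t_i$ at mutual distances greater than $2h$. Put $\chi_i(t)=\max\{0,1-\rho(t,t_i)/h\}$. The sum in (4.3) is then a maximum of functions that are 1-Lipschitz in $t$, so (1.2) holds.

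Problem SER gives $\mathcal E\ge rN(8r\varepsilon)/16$ for every positive integer $r\le(320\varepsilon)^{-1/3}$. Since $N(\cdot)$ is nonincreasing, this accounts for the second term of $\mathcal C(8\varepsilon)$, up to a constant.

Now let $N=N(8\varepsilon)$. If $320\varepsilon N\le1$, Problem PAR with $r=\lfloor(320\varepsilon N)^{-1/2}\rfloor$ gives $\mathcal E=\Omega(\sqrt{NQ})$. Otherwise $\sqrt{NQ}=O(N)$, and Problem SER with $r=1$ suffices. ■

For the first row of Table 1, let $T$ consist of $m$ points and $l$ intervals. Use the distance $\min\{M|t-u|,B\}$ within an interval, and the distance $B$ between different components.

Next, write $\tau=\tau_0+\tau_1$, where $\tau_0\ge0$ is an integer and $0<\tau_1\le1$. The *Hölder class of order $\tau$* consists of the problems with $T=[0,1]^d$ that satisfy Assumption 1 and the following condition: for each $x\in X$, the partial derivatives of $\phi(x,\cdot)$ of order $\tau_0$ are Hölder continuous with exponent $\tau_1$ and constant $M$.

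**Theorem 4.3:** Fix $d$, $\tau$ and $\beta>0$. Let $Q\ge Q_0$ and $N=(1+M/\varepsilon)^{d/\tau}$. The complexity of the Hölder class of order $\tau$ is at least a constant times

$$\sqrt{NQ}+N\,Q^{\max\{0,\,1-d/\tau\}/3}. \tag{4.4}$$

If $\tau\le2$, or $\tau\le d$, or $M\le LD^2$, then it is at most (4.4) times $Q^\beta$ times a polynomial in $\log(NB/\varepsilon)$. In particular, for every $d$ and $\tau$, and fixed positive $L,D,M,B$, the complexity is

$$\varepsilon^{-\max\{d/\tau,\ (1+d/\tau)/2\}+o(1)}\qquad(\varepsilon\to0). \tag{4.5}$$

**Proof:** In (4.3), use translates of a smooth bump, supported in disjoint cubes whose side is a large constant times $(h/M)^{1/\tau}$. If no such cube fits, use the single function $\chi_1\equiv1$. This gives a member of the class with $\Omega((1+M/h)^{d/\tau})$ bumps. The lower bound now follows as in Theorem 4.2.

For the upper bound, let $S$ be a dyadic grid. Piecewise tensor-product polynomial interpolation of degree $\tau_0$, on a subgrid of mesh $\zeta$, has error $O(M\zeta^\tau)$ and bounded Lebesgue constant. Hence Assumption 2 holds with $\lambda=\lambda(d,\tau)$ and $\bar N(\delta)=O((1+M/\delta)^{d/\tau})$. When the required subgrid is finer than $S$, we use all of $S$ as nodes.

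If $\tau\le2$, the interpolation coefficients are nonnegative. A grid with $|S|=O(N)$ then gives $\psi-\psi_S\le\varepsilon/2$, and (3.17) yields (4.4). The extra powers of $Z$ are absorbed by decreasing $\beta$.

If $\tau>2$, then $\phi(x,\cdot)$ has Lipschitz constant $O(M+B)$, by the standard interpolation inequality. A grid with $\log|S|=O(\log(NB/\varepsilon))$ therefore gives $\psi-\psi_S\le\varepsilon/2$. Up to the stated factors, (3.18) is at most

$$\sqrt{NQ}+NQ^{\max\{0,\,1-d/\tau\}/2}. \tag{4.6}$$

For $\tau\le d$, this equals (4.4). For $\tau>d$ and $M\le LD^2$, we have $N=O(Q^{d/\tau})$, so (4.6) is $O(\sqrt{NQ})$.

The lower bound in (4.5) follows from (4.4). For the upper bound, enlarge $L$ and $B$, if necessary, so that $M\le LD^2\le B$. ■

## 5. CONCLUSION

For smooth convex minimax problems with Lipschitz dependence on the index, the packing numbers of the index set determine the randomized evaluation complexity, up to the factors in Theorem 4.2. Only scales from about $\varepsilon$ to about $Q^{1/3}\varepsilon$ matter. On a Lipschitz interval with fixed constants, minimizing $\psi$ has the same exponent of $1/\varepsilon$ as computing it at one point.

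The results have several limitations. The upper and lower bounds differ by $Q^\beta$ and logarithms, and the lower bounds require high dimension. When $\tau>\max\{2,d\}$ and $M/(LD^2)$ is allowed to grow, a gap remains between (4.4) and (4.6). Finally, we have not bounded the arithmetic cost. Algorithm 1 stores all its cuts and solves many auxiliary convex problems, so it lacks the small memory and simple structure of the method in [Pol.1].

## 6. APPENDIX: A PROCEDURE FOR REFINING A TERM

**Proof of Lemma 2.1:** Let $x$ be the center. Write $U+\Pi=\Phi+\varphi(m(\cdot))$, where

$$\varphi(u)=\frac1W\log\frac{\kappa+3B}{\kappa-u}$$

and $\Phi$ is 1-strongly convex. Put $y=\varphi'(m(x))=1/[W(\kappa-m(x))]$. By optimality, there is an affine function $m_1\le m$, with $m_1(x)=m(x)$, such that $x$ minimizes $\Phi+ym_1$ on $X$.

Let $m_2$ be the tangent of $h$ at $x$. Put $g=\nabla m_2-\nabla m_1$ and $\zeta=1/(1+y\theta)$, and define

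$$m_3=(1-\zeta)m_1+\zeta m_2+\frac{\zeta(1-\zeta)}{2\theta}\|g\|^2. \tag{A.1}$$

We first check that $m_3\le h$. For $j=1,2$, the function $h-m_j$ is nonnegative on $\mathbb R^n$ and has a $\theta$-Lipschitz gradient. Hence $h-m_j\ge\|\nabla h-\nabla m_j\|^2/(2\theta)$. The claim follows from

$$(1-\zeta)\|\nabla h-\nabla m_1\|^2+\zeta\|\nabla h-\nabla m_2\|^2\ge\zeta(1-\zeta)\|g\|^2.$$

The refinement replaces $m$ by $\max\{m,m_3\}$. Since $\varphi$ is convex and increasing, the new value of $U+\Pi$ at any $x'\in X$ exceeds the old minimum by at least

$$\tfrac12\|x'-x\|^2+y(m_3-m_1)(x')\ \ge\ y\zeta e+\Big[\frac{y\zeta(1-\zeta)}{2\theta}-\frac{y^2\zeta^2}2\Big]\|g\|^2.$$

The bracket vanishes, because $1-\zeta=y\theta\zeta$. Finally, $\theta/W\le\kappa$ gives

$$y\zeta=\frac1{W(\kappa-m(x))+\theta}\ge\frac1{Ws}.\qquad■$$
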